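# Certifiable Point Set Registration of a Flat Wall: A Sharp Noise Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much noise Point Set Registration can tolerate before its global optimum is out of reach of efficient methods. Consider a scan with $m$ well-overlapping views of bounded size, each point seen a bounded number of times, whose view graph has polylogarithmic effective resistance. We show that the standard semidefinite relaxation is tight with high probability under zero-mean noise, independent across views, of level $m^{-1/2}/\mathrm{polylog}\,m$.

We then show that this exponent cannot be improved, already for a flat wall scanned on a triangular grid. For every $\varepsilon>0$, computing the optimal cost is NP-hard under adversarial noise of size $m^{-1+\varepsilon}$, and sum-of-squares certificates can need degree $m^{\Omega(1)}$. Unless NP $\subseteq$ BPP, no polynomial-time algorithm handles all independent zero-mean noise distributions of size $m^{-1/2+\varepsilon}$. The proof encodes Max-Cut in the buckling of the reconstructed wall.

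## 1. Introduction

Point Set Registration (PSR) places $m$ partial views of a scene in one frame by least squares over rigid motions. The problem is non-convex, but its relaxation to a Semidefinite Program (SDP) often returns the global optimum together with a certificate. When this fails on a large scan, one would like to know whether a better relaxation would help, or whether the problem itself has become hard.

The relaxation is due to Chaudhury *et al*. [5], who proved exact and stable recovery under rigidity assumptions. For related problems, Rosen *et al*. [18] and Cifuentes *et al*. [6] show that tightness holds below some instance-dependent noise level. Explicit bounds are known for rotation averaging [7] and phase synchronization [20], and Ling [15] gives near-optimal ones for registration without missing data. Holmes and Barfoot [10] give a certificate for landmark SLAM. On the negative side, Brynte *et al*. [3] exhibit non-tight relaxations in rotation estimation. NP-hardness is usually argued from the one-dimensional case with an unrestricted cost matrix [5], which says nothing about accurate measurements of a fixed scene.

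Our starting point is the work of Iglesias, Olsson and Kahl [11]. They derive spectral conditions for tightness with missing data, and find experimentally that the SDP suffers when the scene is nearly planar or the views share few points. A large wall scanned at close range has both features. We determine the noise exponent at which it stops being tractable. To our knowledge, no matching tightness and hardness bounds were known for such scans.

Several ideas come from elsewhere. We approximate the wall by a prestrained Föppl–von Kármán plate, a model derived in other settings in [2, 8, 14]. Bistable bumps in sheets were studied by Oppenheimer and Witten [16], and their analogy with Ising spins was developed by Plummer and Nelson [17]. Our bump is built from the standard bubble of the constant mean curvature equation [4, 19]. Embedding a graph in a spin lattice by ferromagnetic wires is standard, see [1], and the degree bound rests on [9, 13].

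With noise measured relative to the size of one view, our contributions are:

- a bound $C\sigma^2\rho^4m$ on the probability that the SDP is not tight, for every regular scan with resistance diameter $\rho^2$ and independent noise of level $\sigma$, as defined in Section 2 (Theorem 1);
- NP-hardness for the wall under adversarial noise $m^{-1+\varepsilon}$, and hardness under suitable independent zero-mean noise of size $m^{-1/2+\varepsilon}$ (Theorem 2);
- an unconditional lower bound $m^{\Omega(1)}$ on the degree of sum-of-squares certificates for infinitely many wall instances with noise $m^{-1+\varepsilon}$ (Theorem 3).

### 1.1. Notation

We write $|\cdot|$ for Euclidean and Frobenius norms. If an array $a$ has one block $a_j$ per view, $|a|_p$ is the $\ell^p$ norm of the sequence $(|a_j|)$. The $L^2$ norm of a function is $\|\cdot\|_2$, and $B_\ell$ is the disc of radius $\ell$ about the origin. Constants $C$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on the fixed parameters $K$ and $\zeta$ below.

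## 2. Problem Statement

Let $\Omega$ be the set of pairs $(i,j)$ such that view $j$ sees point $i$, at local coordinates $x_{ij}\in\mathbb R^3$. PSR minimizes
$$\sum_{(i,j)\in\Omega}|R_jx_{ij}+t_j-y_i|^2,\qquad R_j\in SO(3).\tag{1}$$
For matrices or row vectors $G=(G_j)$, put $(Gx)_{ij}=G_jx_{ij}$. Let $P$ be the orthogonal projection onto arrays that sum to zero over each view and over each point. Its kernel consists of the arrays $v_i-\tau_j$. Eliminating $y$ and $t$ gives
$$\mathrm{OPT}=\min_{R\in SO(3)^m}F(R),\qquad F(R)=|P(Rx)|^2 .$$

**Noise.** Changing the local frames does not affect the problem, so we write $x=x^0+w$. Here $x^0_{ij}$ is the true point $p_i$ minus the centroid of the true points of view $j$. The noise is *independent of level $\sigma$* if the blocks $w_j$ are independent and
$$\mathbb E|w_j|^4\le\sigma^4,\qquad|\mathbb Ew_j|\le\sigma^2 .$$
This covers centred Gaussian noise with arbitrary, suitably small covariance in each view. For $\sigma\le1$ it also covers deterministic noise of size $\sigma^2$.

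**Regular scans.** Join two views if they share four points spanning a tetrahedron of volume at least $1/K$. A scan is *$K$-regular* if:

- each view sees at most $K$ points, each point is seen at most $K$ times, and $|x^0_{ij}|\le K$;
- the view graph is connected, and views sharing a point are at graph distance at most $K$.

Let $\mathcal D(G)=\sum_{j\sim j'}|G_j-G_{j'}|^2$. The *resistance diameter* $\rho^2$ is the least number $\ge1$ such that $|G_j-G_{j'}|^2\le\rho^2\mathcal D(G)$ for all $G,j,j'$.

**The wall.** Let $\Gamma$ be the unit triangular lattice. The letter $f$ ranges over its seven vectors of length at most one, so $\sum_f ff^T=3I$. Fix a rational relief $\zeta\in[0,1]$. The wall of radius $L$ has one view for each $c\in\Gamma\cap B_L$, which sees the fourteen points $(c+f,\pm\zeta)$. Thus $m\asymp L^2$.

The lattice graph on $\Gamma\cap B_L$ has $\rho^2\lesssim\log m$. Indeed, a unit flow spread from one vertex to all others along nearly straight paths has strength $O(1/(1+t))$ at distance $t$. For $\zeta>0$ the wall is $K$-regular with $K=K(\zeta)$. The hardness results also allow $\zeta=0$.

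## 3. Duality and Optimality Conditions

Write $F(R)=\operatorname{tr}(RMR^T)$ with $R=[R_1\cdots R_m]$. The SDP minimizes $\operatorname{tr}(MG)$ over $G\succeq0$ with identity diagonal blocks. We call it *tight* if its unique solution is $R^TR$ for some $R\in SO(3)^m$.

Let $e=P(Rx)$. Then $R$ is a KKT point when
$$\langle e,\xi Rx\rangle=0\quad\text{for all skew-symmetric fields }\xi=(\xi_j).\tag{2}$$
Equivalently, the multipliers $\Lambda_j=R_j^T\sum_ie_{ij}x_{ij}^T$ are symmetric. The certificate of [11] is the following quadratic form on fields of row vectors:
$$S(g)=|P(gx)|^2-\sum_jg_j\Lambda_jg_j^T .$$
The three rows of $R$ lie in its kernel. If $S$ is positive definite on a subspace of codimension three, then $S\succeq0$ and these rows span the kernel. Every SDP solution then has the form $R^TBR$, and the diagonal constraint forces $B=I$. This gives a strict form of [11, Lemma 1].

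**Lemma 1.** *If $R$ is a KKT point and $S(g)>0$ for all nonzero $g$ with $\sum_jg_j=0$, then the SDP is tight and $R$ is the unique minimizer of $F$ up to a global rotation.*

## 4. Tightness under Independent Noise

Fix a $K$-regular scan and put $\|G\|_0=|P(Gx^0)|$. If views $j,j'$ share points $i,i'$, the alternating sum of the four corresponding entries of $P(Gx^0)$ is $(G_j-G_{j'})(p_i-p_{i'})$. Hence $\mathcal D(G)\lesssim\|G\|_0^2$. For fields with $\sum_jG_j=0$, which we call *centred*, it follows that
$$|G|_\infty\lesssim\rho\|G\|_0,\qquad\sum_a|G^a_j|^2\lesssim\rho^2.\tag{3}$$
Here $(G^a)$ is any $\|\cdot\|_0$-orthonormal family of centred fields. The second bound holds because evaluation at $j$ has rank at most nine.

### 4.1. Decoupling into Linear and Higher-order Terms

Let $\tilde w=w-\mathbb Ew$. Expanding in independent blocks gives, for any vector $a$ and matrix $B$,
$$\operatorname{Cov}\tilde w\preceq\sigma^2I,\qquad\mathbb E\langle a,\tilde w\rangle^4\lesssim\sigma^4|a|^4,\qquad\operatorname{Var}\langle\tilde w,B\tilde w\rangle\lesssim\sigma^4|B|^2.\tag{4}$$
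Let $\omega^1$ be the centred skew field minimizing $|P(\omega^1x^0+\tilde w)|$, and set
$$z=\omega^1x^0+\tilde w,\qquad e^1=Pz,\qquad\Lambda^1_j=\sum_ie^1_{ij}(x^0_{ij})^T.$$
Then $e^1=\Pi\tilde w$ for an orthogonal projection $\Pi$, and $\langle e^1,\xi x^0\rangle=0$ for centred skew $\xi$. Write $z=Z\tilde w$. Since $\|\omega^1\|_0\le|\tilde w|$, the maps $\tilde w\mapsto\omega^1_j$ and $\tilde w\mapsto z_j$ have norm $O(\rho)$. Therefore
$$|Z|\lesssim\rho\sqrt m,\qquad\mathbb E\big(|\omega^1|_4^2+|z|_4^2+|w|_4^2\big)+|\mathbb Ew|\lesssim\sigma^2\rho^2\sqrt m.\tag{5}$$

**The linear multiplier.** Let $\lambda$ be the supremum of $|\sum_jg_j\Lambda_j^1g_j^T|$ over centred $g$ with $\|g\|_0=1$. In an orthonormal basis this form has entries $\sum_{ij}(g^a_je^1_{ij})(g^b_jx^0_{ij})$. Bounding $\lambda$ by the Frobenius norm and using (3) and (4),
$$\mathbb E\lambda^2\lesssim\sigma^2\sum_{j,a,b}|g^a_j|^2|g^b_j|^2\lesssim\sigma^2\rho^4m.\tag{6}$$

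**The quadratic torque.** On centred skew fields define $\psi(\xi)=\langle e^1,\xi z\rangle$, with dual norm $\|\psi\|_*$. As a quadratic form in $\tilde w$, it has matrix $\Pi\xi Z$, whose Frobenius norm is $O(\rho|\xi|)$. Summing (4) over an orthonormal basis gives $\mathbb E\|\psi-\mathbb E\psi\|_*^2\lesssim\sigma^4\rho^4m$.

The mean of $\psi$ requires a cancellation. Write $(z-e^1)_{ij}=v_i-\tau_j$ with $v_1=0$. Then $\mathcal D(\tau)\lesssim|z|^2$, so each map $z\mapsto v_i$ has norm $O(\rho)$. Choose a view $j(i)$ that sees point $i$. Since $\xi$ is skew and $e^1$ sums to zero over views and points,
$$\psi(\xi)=\sum_{ij}e^1_{ij}\cdot\xi_j(v_i-\tau_j)=\sum_{ij}e^1_{ij}\cdot(\xi_j-\xi_{j(i)})v_i=:\langle e^1,U_\xi z\rangle .$$
Here $|U_\xi|^2\lesssim\rho^2\mathcal D(\xi)$. Thus $|\mathbb E\psi(\xi)|\le\sigma^2|U_\xi||Z|\lesssim\sigma^2\rho^2\sqrt m\,\|\xi\|_0$, and
$$\mathbb E\|\psi\|_*\lesssim\sigma^2\rho^2\sqrt m.\tag{7}$$

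Put $N=\rho^2\sqrt m$ and
$$\kappa^2=\lambda^2+N\big(\|\psi\|_*+|\omega^1|_4^2+|z|_4^2+|w|_4^2+|\mathbb Ew|\big).$$
By (5)–(7), $\mathbb E\kappa^2\lesssim\sigma^2\rho^4m$. We next prove that the SDP is tight whenever $\kappa\le\kappa_0$, for a small constant $\kappa_0$.

### 4.2. Spectral Analysis of the Certificate

Let $\omega$ be the skew part of $\delta=R-I$, and put $\xi=\omega-\omega^1$ and $X=\|\xi\|_0$. Call a KKT point *close* if $\omega$ is centred and
$$|\delta|_\infty\le1,\qquad X\le\kappa_0/N.\tag{8}$$
For such a point $|\delta_j-\omega_j|\le|\omega_j|^2$. We have
$$Rx=x^0+z+\xi x^0+r,\qquad r=\mathbb Ew+(\delta-\omega)x^0+\delta w,$$
and so $e-e^1=P(\xi x^0+r)$. By (3), (8) and $\kappa\le\kappa_0$,
$$|\delta|_4^2+|r|\lesssim\kappa_0^2/N,\qquad|e^1|+|z|+|w|+|\xi|+|\delta|\lesssim\kappa_0/\rho .$$
Equation (2) for this $\xi$ reads
$$-X^2=\langle Pr,\xi x^0\rangle+\psi(\xi)+\langle e^1,\xi^2x^0\rangle+\langle e^1,\xi r\rangle+\langle e-e^1,\xi(z+\xi x^0+r)\rangle .$$
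The third term has modulus at most $\lambda X^2$, by summing over the rows of $\xi$. In the last two terms use $|\xi|_\infty\lesssim\rho X$. This gives $X^2\lesssim\kappa_0X^2+\kappa_0^2X/N$, so $X\lesssim\kappa_0^2/N$. Also $|\delta|_\infty\lesssim\kappa_0$. Both inequalities in (8) are therefore strict.

Moreover,
$$\sum_j|\Lambda_j-\Lambda_j^1|\lesssim\sqrt m\,|e-e^1|+|e^1|(|\delta|+|w|)\lesssim\kappa_0^2/\rho^2.$$
For centred $g$ we have $|gw|\le|g|_\infty|w|\lesssim\kappa_0\|g\|_0$. Together with (3) and $\lambda\le\kappa_0$, these bounds give $S(g)\ge(1-C\kappa_0)\|g\|_0^2$. Lemma 1 thus applies to every close KKT point.

To see that one exists, replace $w$ by $tw$ for $0\le t\le1$, which does not increase $\kappa$. The set of $t$ admitting a close KKT point contains $0$ and is closed by compactness. It is also open. At such a $t$ the minimizer is unique up to rotation, so minimizers at nearby parameters converge to it up to rotation. By polar decomposition we can rotate them so that their mean is symmetric positive definite. Their skew parts are then centred, and they satisfy (8) by strictness. Hence the set contains $t=1$, and Markov's inequality completes the proof of the following result.

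**Theorem 1.** *For a $K$-regular scan with $m$ views, resistance diameter $\rho^2$ and independent noise of level $\sigma$,*
$$\Pr(\text{the SDP is not tight})\le C\sigma^2\rho^4m .$$

**Corollary 1.1 (Wall).** *For the wall with fixed $\zeta>0$, the SDP is tight with probability tending to one under independent noise of level $\sigma=o\big(1/(\sqrt m\log m)\big)$.*

## 5. The Wall as an Elastic Plate

Let $\ell\ge1$ and $h=2\ell/L$. Let $A$ be a Lipschitz field of symmetric $2\times2$ matrices supported in $B_{\ell/2}$. Suppose that view $c$ reports the coordinates
$$\big((I+h^2A(hc))f,\ \pm\zeta\big).\tag{9}$$
We compare (1) with the plate energy of a height $u$ and a planar displacement $d$, both $C^2$ on $\overline B_\ell$:
$$\mathcal E(u,d)=\int_{B_\ell}b(\nabla^2u)+6\big|\operatorname{sym}\nabla d+\tfrac12\nabla u\otimes\nabla u-A\big|^2,$$
$$b(H)=2\sum_f\big(\tfrac12f^THf-\tfrac3{14}\operatorname{tr}H\big)^2+6\zeta^2|H|^2=\tfrac3{28}(\operatorname{tr}H)^2+\tfrac34|H^\circ|^2+6\zeta^2|H|^2 .$$
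Here $H^\circ$ is the trace-free part of $H$.

Let $W\ge2$ bound $\ell$, $\sup|A|$ and the Lipschitz constant of $A$. Write $\tilde O(t)$ for a quantity bounded by $W^C\log^C(1/h)\,t$, and assume $h\le W^{-C_0}$ for a large constant $C_0$. Let $\nu=\sqrt3/2$ be the area of a lattice cell.

### 5.1. From Plates to Registrations

Let $u$ be supported in $B_{\ell/2}$ with $\|u\|_{C^3}\le W$. With $g=\nabla u(hc)$ and $H=\nabla^2u(hc)$, set
$$R_c=\exp\begin{pmatrix}0&-hg\\hg^T&0\end{pmatrix},\quad y_{c,\pm}=(c,u(hc))\pm\zeta R_ce_3,\quad t_c=\Big(c,\tfrac17\sum_fu(hc+hf)\Big).\tag{10}$$
By Taylor expansion, the residuals of view $c$ are
$$h^2\Big(\big(A-\tfrac12g\otimes g\pm\zeta H\big)f,\ \tfrac3{14}\operatorname{tr}H-\tfrac12f^THf\Big)+\tilde O(h^3).\tag{11}$$
Their squares sum to $h^4$ times the integrand of $\mathcal E(u,0)$, up to $\tilde O(h^5)$. The total cost is therefore $\nu^{-1}h^2(\mathcal E(u,0)+\tilde O(h))$.

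### 5.2. From Registrations to Plates

Take a global minimizer of (1). Its cost is $\tilde O(h^2)$, by comparison with $u=0$. Let $\eta_c$ be $h^2$ plus the norm of the residuals of view $c$, so that $\sum\eta_c^2=\tilde O(h^2)$.

**The rotations are small.** Neighbouring views share an equilateral triangle, so $|R_c-R_{c'}|=\tilde O(\eta_c+\eta_{c'})$. Hence $\mathcal D(R)=\tilde O(h^2)$. By the resistance bound, after a global rotation all $R_c=I+\tilde O(h)$.

Write the third row of $R_c$ as $(hg_c^T,*)$. Let $Q_c$ be its upper left $2\times2$ block, with skew part $\theta_cJ$, where $J$ is the quarter turn. From $Q_c^TQ_c+h^2g_c\otimes g_c=I$ we get
$$\operatorname{sym}Q_c=I-\tfrac12h^2g_c\otimes g_c-\tfrac12\theta_c^2I+\tilde O(h^3).\tag{12}$$

Write the midpoint of $y_{c,\pm}$ as $(c+hd_c,u_c)$. On the triangles around $c$, the piecewise affine interpolant of $hd$ has gradient $\theta_cJ+\tilde O(\eta_c)$. Korn's inequality on a disc, whose constant does not depend on the radius, bounds the $L^2$ distance of a gradient from a constant skew matrix by the $L^2$ norm of its symmetric part. Applied on $B_{3L/4}$, it gives $\bar\theta=\tilde O(h)$ with $\sum(\theta_c-\bar\theta)^2=\tilde O(h^2)$. Here and below, sums run over $|c|\le2L/3$.

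Rotate everything by $-\bar\theta$ about the vertical axis, and translate so that $u_0=0$ and $d_0=0$. Then
$$\sum\theta_c^4=\tilde O(h^4),\qquad g_c,\ u_c,\ hd_c=\tilde O(1),\qquad\mathcal D(g)=\tilde O(1).$$

**A discrete energy.** Put $\nabla_hd(c)=\frac1{3h}\sum_fd_{c+f}f^T$, and likewise for $u$. Let $\pi_c$ be the vector $(u_{c+f})_f$ minus its best affine fit in $f$. The cost splits orthogonally into the midpoints and half-differences of the two layers. These contribute as follows.

- The horizontal midpoint residuals of view $c$, projected on linear functions of $f$, contribute at least $6|h^2\nabla_hd+I-Q_c(I+h^2A)|^2$.
- The vertical ones contribute at least $2|\pi_c|^2+6h^2|\nabla_hu-(I+h^2A)g_c|^2$.
- The half-difference above $c$ contributes at least $\frac{\zeta^2}7\sum_{f,f'}|(R_{c+f}-R_{c+f'})e_3|^2$.

For rotations within $\tilde O(h)$ of $I$, the symmetric part of $R-R'$ is $\tilde O(h)|R-R'|$. So the horizontal part of $(R-R')e_3$ is $-h(g-g')+\tilde O(h)|R-R'|$. In the first item, take symmetric parts and use (12). All errors have $\ell^2$ norm $\tilde O(h^2)$, and we obtain
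$$h^2\sum_c\Big[6\big|\operatorname{sym}\nabla_hd+\tfrac12g\otimes g-A\big|^2+\frac{2|\pi_c|^2}{h^4}+\frac{\zeta^2}{7h^2}\sum_{f,f'}|g_{c+f}-g_{c+f'}|^2\Big]\le\frac{\mathrm{OPT}}{h^2}+\tilde O(h).\tag{13}$$
The second item also gives $h^2\sum|\nabla_hu-g|^2=\tilde O(h^2)$.

**Smoothing.** Extend all fields as constants on the Voronoi cells of $h\Gamma$, so that $\nu$ times the left side of (13) is an integral. Convolve with a smooth probability kernel of radius $s=h^{1/4}$, denoted by a subscript $s$. Convolution commutes with lattice differences and does not increase $L^2$ norms.

The third derivatives of $u_s$, $hd_s$ and $g_s$ are $\tilde O(s^{-3})$, and $\nabla_h$ is exact on quadratics. Each difference expression in (13) may therefore be replaced by its differential limit, with error $\tilde O(hs^{-3})=\tilde O(s)$. The bound on $\nabla_hu-g$ gives $g_s=\nabla u_s+\tilde O(s)$ in $C^1(B_\ell)$. Finally, $A_s=A+\tilde O(s)$, and on $B_\ell$
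$$\|(g\otimes g)_s-g_s\otimes g_s\|_2\lesssim|g|_\infty\sup_{|z|\le s}\|g(\cdot+z)-g\|_2\lesssim s|g|_\infty\sqrt{\mathcal D(g)}=\tilde O(s).$$
Thus $\mathcal E(u_s,d_s)\le\nu h^{-2}\mathrm{OPT}+\tilde O(s)$. We have proved:

**Lemma 2.** *For the data (9), $\nu h^{-2}\mathrm{OPT}\ge\inf\mathcal E-\tilde O(h^{1/4})$. The configuration (10) has cost $\nu^{-1}h^2(\mathcal E(u,0)+\tilde O(h))$.*

## 6. Spectral Analysis of the Plate

Identify $\mathbb R^2$ with $\mathbb C$. Let $k$ be large, and let $z_1,\dots,z_k\in\mathbb Z^2$ be distinct with $|z_p|\le k$. Consider an Ising energy
$$\mathcal I(a)=\sum_{p<q}J_{pq}a_pa_q,\qquad J_{pq}\in\mathbb Z,\qquad\sum|J_{pq}|\le k^2,\tag{14}$$
in which only corners of a common unit square interact. Let $\mathcal I_{\min}$ be its minimum on $\{\pm1\}^k$. We construct $A$ so that $\inf\mathcal E$ determines $\mathcal I_{\min}$.

Let $\mathcal H$ be the space of functions on the plane with square-integrable Hessian, modulo affine functions. Its norm is $\|u\|=\|\nabla^2u\|_2=\|\Delta u\|_2$. The Laplacian maps it onto $L^2$, and $C_c^\infty$ is dense. On $\mathcal H$ we have $\int b(\nabla^2u)=\beta\|u\|^2$, with $\beta=\frac{27}{56}+6\zeta^2$. Put
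$$[u,v]=u_{11}v_{22}+u_{22}v_{11}-2u_{12}v_{12},\qquad T_\Theta(u,v)=\int\Theta\,[u,v].$$
Then $\int[u,u]=0$ on $\mathcal H$. For $\Theta\in C^2_c$, integration by parts gives
$$\int\operatorname{cof}\nabla^2\Theta:\big(\operatorname{sym}\nabla d+\tfrac12\nabla u\otimes\nabla u\big)=-\tfrac12T_\Theta(u,u).\tag{15}$$

### 6.1. One Bump

Let
$$\varphi=c_0\log(1+|z|^2),\qquad c_0^2=\frac3{16\pi},\qquad\Phi_0=\frac4{1+|z|^2}.$$
Direct integration gives $\|\varphi\|^2=T_{\Phi_0}(\varphi,\varphi)=1$.

For $v\in C_c^\infty$, transfer $g=g_1+ig_2=\partial_1v+i\partial_2v$ to the unit sphere by $z=\tan(\vartheta/2)e^{i\alpha}$. Let $\hat g_{ln}$, $|n|\le l$, be its spherical harmonic coefficients. Conformal invariance gives $\|v\|^2=\sum l(l+1)|\hat g_{ln}|^2$. Since $\Phi_0=2+2\cos\vartheta$, Stokes' theorem gives
$$T_{\Phi_0}(v,v)=4\int\cos\vartheta\,dg_1\wedge dg_2=4\int_{S^2}g_1\,\partial_\alpha g_2=\sum2n|\hat g_{ln}|^2 .$$
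We have $2n\le\frac23l(l+1)$ except at $l=n=1$, where $2n=l(l+1)$. That mode consists of the complex multiples of $\nabla\varphi=c_0\sin\vartheta\,e^{i\alpha}$. The field $i\nabla\varphi$ is divergence-free, hence Dirichlet-orthogonal to $\nabla v$. By density, for all $v\in\mathcal H$,
$$T_{\Phi_0}(v,v)\le\tfrac23\|v\|^2+\tfrac13\langle v,\varphi\rangle^2,\qquad T_{\Phi_0}(\varphi,v)=\langle\varphi,v\rangle.\tag{16}$$
The identity follows because the nonnegative form $\|v\|^2-T_{\Phi_0}(v,v)$ vanishes at $\varphi$.

### 6.2. Prescribing the Couplings

Let $Q_a(z)=\sum_pa_p(z-z_p)^{-2}$. We seek a weight whose integral against $|Q_a|^2$ reproduces $\mathcal I(a)$.

Fix an interacting pair $p,q$, place the origin at the centre of a unit square containing both, and normalize $\sum|a_s|=1$. The Taylor coefficients of $Q_a$ are $\mu_n=(n+1)\sum_sa_sz_s^{-n-2}$. The corners of the square are $z_p$ times the fourth roots of unity, and all other sites are at least $\sqrt5$ times farther away. Hence
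$$\frac14\sum_{n=n_0}^{n_0+3}\frac{z_p^{n+2}\mu_n}{n+1}=a_p+O(5^{-n_0/2}).$$
Up to $O(5^{-n_0/2})$, the product $a_pa_q$ is thus a combination of sixteen products $\mu_n\bar\mu_{n'}$ with bounded coefficients.

To extract one of these, put $j=n+n'$ and
$$G(t)=\frac1{2\pi}\int_0^{2\pi}|Q_a(te^{i\alpha})|^2e^{-i(n-n')\alpha}\,d\alpha .$$
The coefficient of $t^l$ in $G$ is $O(2^l)$, and that of $t^j$ is $\mu_n\bar\mu_{n'}$. On $[1,2]$, let $\omega$ be $((t-1)(2-t))^4$ times a polynomial of degree at most $2j$, chosen so that $\int\omega\,t^l=\mathbf 1_{l=j}$ for $0\le l\le2j$.

The Gram matrix of this linear system has least eigenvalue at least $C^{-j}$. Indeed, the coefficients of a polynomial are at most exponential in its degree times its $L^2[1,2]$ norm. So $\|\omega\|_{C^3}\le C^j$, and
$$t_0^{-j}\int_1^2\omega(t)G(t_0t)\,dt=\mu_n\bar\mu_{n'}+O\big((16Ct_0)^j\big).$$
For a small constant $t_0\le1/8$ the error is $O(2^{-j})$. The left side integrates $|Q_a|^2$ against a weight supported in $B_{1/4}$, with $C^3$ norm $e^{O(n_0)}$. Take $n_0$ to be a large multiple of $\log k$, take real parts, and sum over pairs with coefficients $J_{pq}$. This proves:

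**Lemma 3.** *There is a real function $\Psi$, computable in polynomial time, with $\|\Psi\|_{C^3}\le k^C$ and support in $B_{2k}$ at distance at least $1/4$ from $\mathbb Z^2$, such that*
$$\Big|\int\Psi|Q_a|^2-\mathcal I(a)\Big|\le k^{-3}|a|^2\qquad\text{for all }a\in\mathbb R^k.$$

### 6.3. Many Bumps

Let $r=k^{-C_1}$ with $C_1$ large. Write $O_k(t)$ for a quantity bounded by $k^C\log^C(1/r)\,t$, where $C$ does not depend on $C_1$. Define
$$\varphi_p=r\varphi\Big(\frac{z-z_p}r\Big),\qquad\Phi_p=\Phi_0\Big(\frac{z-z_p}r\Big),\qquad\Phi=\sum_p\Phi_p+\sqrt r\,\Psi .$$
Put $T_p=T_{\Phi_p}$, $\varphi_a=\sum a_p\varphi_p$ and $\mathcal Q(u)=\|u\|^2-T_\Phi(u,u)$. By scaling, (16) holds for each pair $T_p,\varphi_p$.

With $\delta_p^2=r^2+|z-z_p|^2$, we have
$$\Phi_p=4r^2/\delta_p^2,\qquad|\nabla\varphi_p|\lesssim r/\delta_p,\qquad|\nabla^2\varphi_p|\lesssim r/\delta_p^2,\qquad|\Delta\varphi_p|\lesssim r^3/\delta_p^4 .$$
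We claim that for $s\ne q$ and every $p$,
$$|T_s(\varphi_q,v)|\lesssim r^2\|v\|,\qquad|T_s(\varphi_q,\varphi_p)|\lesssim r^3.\tag{17}$$
The first bound follows from $\int r^6\delta_s^{-4}\delta_q^{-4}\lesssim r^4$. For the second there are three cases.

- If $p=s$, the quantity equals $\langle\varphi_s,\varphi_q\rangle$, which is bounded by the same integral.
- If $p\notin\{s,q\}$, it is $O\big(\int r^4\delta_s^{-2}\delta_q^{-2}\delta_p^{-2}\big)=O(r^4\log(1/r))$.
- If $p=q$, we may subtract the constant $\Phi_s(z_q)$ from $\Phi_s$. Within distance $1/2$ of $z_q$ the difference is $O(r^2\delta_q)$, which contributes $O(r^3)$. The rest contributes $O(r^4\log(1/r))$.

On the support of $\Psi$ we have $\nabla^2\varphi_p=2c_0r\nabla^2\log|z-z_p|+O(r^3)$. There, $[\varphi_a,\varphi_a]=-8c_0^2r^2|Q_a|^2+O_k(r^4)|a|^2$. With $\gamma=8c_0^2\beta r^{5/2}$, Lemma 3, (16) and (17) give
$$\beta\mathcal Q(\varphi_a)=\gamma\big(\mathcal I(a)+O(k^{-3})|a|^2\big).\tag{18}$$

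Now let $v$ be orthogonal to all $\varphi_p$. Define $v_p\in\mathcal H$ by restricting $\Delta v$ to the disc of radius $1/2$ about $z_p$. Then $\sum\|v_p\|^2\le\|v\|^2$ and $|\langle v_p,\varphi_p\rangle|\lesssim r^3\|v\|$.

Since $v-v_p$ is harmonic on that disc, its Hessian is $O(\|v\|)$ within distance $1/4$ of $z_p$. Farther out $\Phi_p\lesssim r^2$, and $\|\Phi_p\|_2\lesssim r$. Hence $T_p(v,v)=T_p(v_p,v_p)+O(r)\|v\|^2$. Summing (16) over $p$ gives $\mathcal Q(v)\ge\frac14\|v\|^2$.

The cross term of $\mathcal Q$ between $\varphi_a$ and $v$ is $O_k(r^{3/2})|a|\|v\|$, by (17) and the bound on $\nabla^2\varphi_p$. Absorbing it costs $O_k(r^3)|a|^2$, so
$$\beta\mathcal Q(\varphi_a+v)\ge\gamma\big(\mathcal I(a)-Ck^{-3}|a|^2\big)+\tfrac\beta8\|v\|^2.\tag{19}$$

### 6.4. The Ground State

Let $\ell=r^{-10}$. A tilde on a function denotes multiplication by $\chi(z/\ell)$, where $\chi$ is a fixed explicit $C^4$ cutoff, equal to one on $B_{1/4}$ and supported in $B_{1/2}$. Then $\|\tilde\varphi_p-\varphi_p\|$, $\sup|\tilde\Phi_p-\Phi_p|$ and $\sup|\tilde\Phi-\Phi|$ are $O_k(1/\ell)$. Choose
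$$A=A_1+A_2,\qquad A_1=\tfrac12\sum_p\nabla\tilde\varphi_p\otimes\nabla\tilde\varphi_p,\qquad A_2=-\tfrac\beta6\operatorname{cof}\nabla^2\tilde\Phi .$$
Put $D=\operatorname{sym}\nabla d+\frac12\nabla u\otimes\nabla u-A_1$ and $E_0=\int(6|A_2|^2+12A_1:A_2)$. By (15),
$$\mathcal E(u,d)=E_0+\int_{B_\ell}b(\nabla^2u)-\beta T_{\tilde\Phi}(u,u)+6\|D\|_2^2.\tag{20}$$

**Sign patterns.** Take $a\in\{\pm1\}^k$, $u=\tilde\varphi_a$ and $d=0$. Only terms with $p\ne q$ remain in $D$, so $\|D\|_2^2=O_k(r^4)$. By (18), the energy is $E_0+\gamma(\mathcal I(a)+O(k^{-2}))$.

**Arbitrary competitors.** We may assume $\mathcal E(u,d)\le\mathcal E(0,0)=O_k(r^{-2})$, so $\|\nabla^2u\|_2=O_k(1/r)$. Split $u=u_1+u_2$, where $u_1$ is the projection onto $H_0^2(B_\ell)$ for the form $\int b$. Then $u_2$ is biharmonic, and interior estimates give $|\nabla^2u_2|=O_k(1/(r\ell))$ on $B_{\ell/2}$. For $\Theta\in\{\Phi,\Phi_1,\dots,\Phi_k\}$ we have $\|\Theta\|_2=O_k(1)$, and therefore
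$$T_{\tilde\Theta}(u,u)=T_\Theta(u_1,u_1)+O_k(r^8).$$
In particular, (20) gives $\mathcal E-E_0\ge\beta\mathcal Q(u_1)+6\|D\|_2^2-O_k(r^8)$.

Extend $u_1$ by zero and write $u_1=\varphi_a+v$, with $v$ orthogonal to all $\varphi_p$. Test $D$ against $\operatorname{cof}\nabla^2\tilde\Phi_p$, which has $L^2$ norm $O(1/r)$. By (15) and (17),
$$T_p(u_1,u_1)=1+O_k(\|D\|_2/r+r^3).$$
On the other hand, (16) and (17) give $T_p(u_1,u_1)=a_p^2+O_k(\|v\|^2+r^2|a|^2)$. Let $\mu=\max_p|a_p^2-1|$. Since $|a|^2\le k(1+\mu)$, we get
$$\mu=O_k\big(\|D\|_2/r+\|v\|^2+r^2\big).$$
Rounding $a$ to its signs changes $\mathcal I$ by at most $k^2\mu$. So (19) yields
$$\mathcal E-E_0\ge\gamma(\mathcal I_{\min}-Ck^{-2})+\tfrac\beta8\|v\|^2+6\|D\|_2^2-O_k\big(r^{3/2}\|D\|_2+r^{5/2}\|v\|^2+r^{9/2}\big).$$
The last three terms together are at least $-O_k(r^3)$, which is negligible against $\gamma k^{-2}$. We have proved:

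**Lemma 4.** *For the above construction,*
$$\inf\mathcal E=E_0+\gamma\big(\mathcal I_{\min}+O(k^{-2})\big),\qquad\mathcal E(\tilde\varphi_a,0)=E_0+\gamma\big(\mathcal I(a)+O(k^{-2})\big)\quad(a\in\{\pm1\}^k).$$
*The quantities $\ell$, $1/\gamma$, $|E_0|$, $\|A\|_{C^1}$ and $\|\tilde\varphi_a\|_{C^3}$ are at most $k^{O(1)}$.*

## 7. Limits of Efficient Certification

### 7.1. Reduction from Max-Cut

Max-Cut is NP-hard [12]. Given a graph on $N$ vertices, reverse the list $1,\dots,N$ by $\binom N2$ adjacent swaps, so that each pair is swapped once. The *wire* of vertex $i$ consists of the sites $(t,\text{position of }i\text{ after }t\text{ swaps})$. There are $k=N(1+\binom N2)\ge N^2$ sites.

Give consecutive sites of a wire coupling $-N^2$. For each edge, give coupling $+1$ to the sites of its two wires just before they swap. This has the form (14). Breaking a wire costs $2N^2$, more than the edges can gain. So minimizers have one sign $s_i$ on each wire, and on such patterns
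$$\mathcal I=-N^2(k-N)+\sum_{ij\text{ an edge}}s_is_j .$$
Thus the integer $\mathcal I_{\min}$ determines the size of a maximum cut.

Fix $\varepsilon\in(0,\frac12)$ and take $L=k^{C_2}$, with $C_2=C_2(\varepsilon)$ large. Lemmas 2 and 4 give
$$\nu h^{-2}\mathrm{OPT}=E_0+\gamma\big(\mathcal I_{\min}+O(k^{-2})\big).\tag{21}$$
The noise in (9) is at most $k^C/m$, where $C$ does not depend on $C_2$. For large $C_2$ it is below $\frac12m^{-1+\varepsilon}$. Also, a relative error $m^{-\varepsilon}$ or an additive error $m^{-2}$ in OPT changes (21) by $o(\gamma)$.

We can compute $E_0$ to accuracy $\gamma/10$ by a Riemann sum, and the data to $m$ bits, in polynomial time. Rounding is harmless because $\sqrt{\mathrm{OPT}}$ is 1-Lipschitz in the data. This proves part (a) below.

**Zero-mean noise.** The data (9) have the form $B_cx^0_c$, with $B_c$ symmetric and $|B_c-I|\le\alpha:=m^{-1+\varepsilon}$. We may round $B_c$ to be rational. The matrix $I-((1+4\alpha)B_c)^{-1}$ has eigenvalues $\alpha_1,\alpha_2,\alpha_3$ within $O(\alpha^2)$ of $[3\alpha,5\alpha]$.

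Independently for each view, choose $l\in\{1,2,3\}$ and a sign uniformly. Let $O_c$ be the rotation about the $l$-th eigenvector by $\pm\theta_l$, where
$$1-\cos\theta_l=\tfrac32(\alpha_1+\alpha_2+\alpha_3-2\alpha_l)>0 .$$
Then $\mathbb EO_c=((1+4\alpha)B_c)^{-1}$. The new data $(1+4\alpha)O_cB_cx_c^0$ have mean $x_c^0$ and noise $O(\sqrt\alpha)$. For every outcome their optimal cost is $(1+4\alpha)^2\mathrm{OPT}$. This proves part (b).

**Theorem 2.** *Fix $\varepsilon\in(0,\frac12)$ and a rational $\zeta\in[0,1]$. Consider the task of estimating OPT for the wall, either within a factor $1+m^{-\varepsilon}$ or within additive error $m^{-2}$, from data given to $m$ bits.*

*(a) The task is NP-hard under the promise $|w|_\infty\le m^{-1+\varepsilon}$.*

*(b) Unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm succeeds with probability $2/3$ for every noise distribution with independent blocks, $\mathbb Ew=0$ and $|w|_\infty\le m^{-1/2+\varepsilon}$.*

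### 7.2. Higher-order Relaxations

A *degree-$2d$ certificate* of a lower bound $\theta$ is an identity $F-\theta=\sum p_i^2$ valid on $SO(3)^m$, with polynomials $p_i$ of degree at most $d$. This permits all orientation constraints and all redundant equalities.

We use the following result of Grigoriev [9] and Laurent [13]. For odd $N$ there is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $N-1$ on $\{\pm1\}^N$ such that
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}\Big(\sum s_i\Big)^2=0,\qquad\tilde{\mathbb E}\phi^2\ge0\quad\text{if }\deg\phi\le\tfrac{N-1}2 .$$
Extend it by zero on $s_1\cdots s_N$. It is then bounded by one on every monomial.

Apply Section 7.1 to the complete graph, so that $\tilde{\mathbb E}\mathcal I=\mathcal I_{\min}-\frac12$. Let $R(s)$ be the rotations (10) for $u=\tilde\varphi_a$, where $a$ has wire signs $s$. Define
$$\mathcal L(p)=(1-m^{-3})\,\tilde{\mathbb E}\,p(R(s))+m^{-3}\,\mathbb E_{\rm Haar}\,p .$$

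**Positivity.** A polynomial $p$ of degree at most $d$ has a representative on $SO(3)^m$, also of degree at most $d$, whose absolute coefficient sum satisfies $|p|_1^2\le(Cm)^d\,\mathbb E_{\rm Haar}p^2$. To see this, expand $p$ in the orthonormal basis of products of matrix entries of irreducible representations, with total spin at most $d$. There are at most $(9m+1)^d$ such products. Each has coefficient sum at most $C^d$, since spin $l$ occurs in $R^{\otimes l}$.

For functions on the cube, let $\|\phi\|_{(t)}=\sum_St^{|S|}|\hat\phi(S)|$, which is submultiplicative for $t\ge1$. Take $t=h^{-1/2}\ge m^{1/8}$. Each $R_c(s)$ is the exponential of a linear form in $s$ with coefficient sum $O(k^Ch)$, so its entries have norm at most $2$. Splitting $p(R(s))$ at degree $N/2$ gives
$$\tilde{\mathbb E}\,p(R(s))^2\ge-3\cdot4^d|p|_1^2\,t^{-N/2}.$$
Hence $\mathcal L(p^2)\ge0$ for $d\le N/50$ and large $N$. Every bound certified at this degree satisfies $\theta\le\mathcal L(F)$.

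**Value.** Write the residual array (11) as $e_2(s)+e'(s)$, where the displayed main term $e_2$ is quadratic in $s$. Because $u$ is linear in $s$, the Taylor estimate behind (11) also holds in the algebra norm $\sum_S|\hat e'(S)|_\infty$. In the Euclidean norm, the Fourier coefficients of $e_2$ and $e'$ therefore sum to $\tilde O(h)$ and $\tilde O(h^2)$. It follows that
$$\tilde{\mathbb E}F(R(s))=\tilde{\mathbb E}|Pe_2|^2+\tilde O(h^3)\le\tilde{\mathbb E}|e_2|^2+\tilde O(h^3).$$
By Lemmas 2 and 4, the quartic $\nu h^{-2}|e_2|^2-E_0-\gamma\mathcal I$ is $O(\gamma k^{-2})$ on the cube. By Parseval, its coefficient sum is $O(\gamma N^2k^{-2})=O(\gamma/k)$. The Haar term in $\mathcal L(F)$ is $O(m^{-2})$. Thus
$$\nu h^{-2}\mathcal L(F)\le E_0+\gamma\big(\mathcal I_{\min}-\tfrac12+o(1)\big).$$
Comparing with (21), and recalling that $m$ is polynomial in $N$, we obtain:

**Theorem 3.** *Fix $\varepsilon$ and $\zeta$ as in Theorem 2. There are $c>0$ and infinitely many wall instances with $|w|_\infty\le m^{-1+\varepsilon}$ and $\mathrm{OPT}>0$ on which every certificate of degree at most $m^c$ has $\theta\le(1-m^{-\varepsilon})\,\mathrm{OPT}$.*

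### 7.3. Interpretation

For $\zeta>0$, Corollary 1.1 and Theorem 2 concern the same scene. The SDP value can be computed to additive error $m^{-2}$ in polynomial time, so their exponents match:

| Noise class | SDP tight | Hard |
|---|---|---|
| Adversarial | $o(m^{-1}/\log^2m)$ | $m^{-1+\varepsilon}$ |
| Independent, zero mean | $o(m^{-1/2}/\log m)$, with high probability | $m^{-1/2+\varepsilon}$ |

In the hard instances all correspondences are correct and every neighbouring pair of views is well conditioned. The difficulty comes from small inconsistencies that accumulate across the wall. The optimum relieves them by forming bumps, and choosing the side of each bump is a Max-Cut problem.

The lower bounds have limits. They are asymptotic, and the exponent $c$ is small. They use the isotropy of the triangular grid. The distribution in Theorem 2(b) hides an adversarial instance behind random rotations, so it gives no hardness result for i.i.d. Gaussian noise.

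## 8. Conclusions

Consider regular scans with polylogarithmic resistance diameter, and guarantees that must hold for all independent zero-mean noise of a given level. In this class the standard SDP attains the noise exponent $1/2$, and no polynomial-time method improves on it unless NP $\subseteq$ BPP. For the wall, the combination of flatness and missing data highlighted in [11] is therefore an obstacle in the least-squares problem itself. Whether i.i.d. Gaussian noise or curvature of the surface permits efficient certification at higher noise is left open.
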